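# A Sharp Convergence Theorem for the Decomposition Method in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method improves a feasible solution by changing a few variables at a time. List and Simon proved that it converges under every selection policy obeying three abstract conditions, provided that the constraints are linear and the cost is quadratic and strictly convex on each working set. We determine for which constraints the three conditions suffice by themselves. If the feasible region has a geometric property known as (P), they suffice for every continuous cost function. This covers linear, convex quadratic, convex analytic and separable convex constraints. Every closed convex set without (P) yields a counterexample with linear cost. For $m$ variables, $k$ equations and $p$ strictly feasible smooth convex inequalities, we give a policy that needs $O(m^2/\varepsilon)$ iterations and uses working sets of the optimal size $k+p+1$. If the iterates are kept away from the boundary, size $k+2$ suffices regardless of the inequalities, and this is optimal too.

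## 1 Introduction

Training a support vector machine (SVM) amounts to solving a convex program whose data include a large dense kernel matrix. The classical models have a quadratic cost and linear constraints, but other models do not.

*Example 1.* Learning with $p$ kernels [1] leads to

$$\min_{x,t}\ t-\sum_i x_i\quad\text{s.t.}\quad \tfrac12x^\top Q_jx\le t\ \ (j=1,\dots,p),\quad \sigma^\top x=0,\quad 0\le x_i\le U, \tag{1}$$

where the $Q_j$ are positive semi-definite and $\sigma$ is the vector of labels.

The decomposition method avoids handling the matrices as a whole. It selects a small "working set" of variables, optimizes over these, and repeats. Most analyses concern one particular selection policy. List and Simon [11] treated all policies induced by a so-called sparse witness of suboptimality, and showed that every limit point is optimal. They assume a convex quadratic cost whose matrix is positive definite on every working set. Their concrete witness needs working sets of size $k+p+1$ for $k$ linear equations and $p$ linear inequalities. They asked for an extension to other cost functions, and to wider classes of problems at little loss of efficiency or speed. Their proof rests on the definiteness assumption, which a linear cost as in (1) violates.

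More is known for particular policies. Definiteness is unnecessary for a projected gradient policy [5], for maximal violating pairs [10], and for maximum gain on product sets [6]. Extending work of Hush and Scovel [9], List and Simon [12] obtained $O(m^2/\varepsilon)$ iterations for convex quadratic programs, with linear-time selection for a fixed number of equations. Tseng and Yun [19] allow smooth plus separable costs, and linear rates under suitable assumptions appear in [13, 16, 19]. In all of these papers, the constraints that couple different blocks of variables are linear. Primal-dual coordinate methods [7] handle more general coupling, but their iterates need not be feasible or decrease the cost.

The present paper differs from this work in three respects.

- **Generality.** The theorem of [11] holds for every witness and every continuous cost as soon as the region has property (P). This property exactly characterizes the admissible types of constraints (Theorem 1).
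- **Speed.** The iteration bound and the linear-time selection of [12] extend to smooth convex constraints, with working sets of the least possible size $k+p+1$ (Theorem 2).
- **Sparsity.** Interior variants of the method remain feasible and monotone but need only $k+2$ variables per step (Theorem 3). This improves on $k+p+1$ even for linear inequalities.

Several tools are borrowed. Property (P) goes back to Brown [4]; see also Balashov [2]. The stability of convex analytic constraints is treated in [3], and the positive half of Theorem 1 is a closedness argument in the tradition of Zangwill [20]. Our witness restricts the direction-finding program of Topkis and Veinott [18] to a working set, and its analysis follows the pattern of [12].

## 2 Definitions and Basic Facts

A program $\mathcal P$ consists of a nonempty compact convex region $R\subseteq\mathbb R^m$ and a continuous cost function $f:R\to\mathbb R$. We write $\mathrm{opt}=\min_R f$ and $\mathrm{err}(x)=f(x)-\mathrm{opt}$. The Euclidean norm is $\|\cdot\|$, and $a_+=\max\{a,0\}$.

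### 2.1 Regions with Property (P)

**Definition 1.** A closed convex set $K$ has *property (P)* if, for all $x,y\in K$ and $0<\theta<1$, we have $x'+\theta(y-x)\in K$ for every $x'\in K$ sufficiently close to $x$.

**Lemma 1.**

1. *Polyhedra have (P), and (P) is preserved by finite intersections and affine preimages.*
2. *Let $X$ be a polyhedron and $g(x)=g_0(x)+\sum_{i=1}^N\psi_i(a_i^\top x)$, where $g_0$ is convex and real-analytic on $\mathbb R^m$ and $\psi_i$ is convex and continuous on the interval $a_i^\top X$. Then $\{x\in X: g(x)\le0\}$ has (P).*
3. *A closed convex cone has (P) iff it is polyhedral.*

*Proof.* Write $d=y-x$.

1\. Consider a half-space $a^\top x\le c$. If $a^\top d\le0$, the claim is clear. Otherwise $a^\top(x+\theta d)<c$, and this persists for $x'$ near $x$. The closure properties follow directly from the definition.

2\. By part 1, $x'+\theta d\in X$ for $x'\in X$ near $x$. If $g(x+\theta d)<0$, continuity finishes the proof. Otherwise $g$ vanishes on the segment $[x,y]$ by convexity, so every summand is affine there. It suffices to show that no summand increases more from $x'$ to $x'+\theta d$ than from $x$ to $x+\theta d$, since then $g(x'+\theta d)\le g(x')\le0$.

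By analyticity, $g_0(x+td)=g_0(x)+t\gamma$ for some $\gamma$ and all real $t$. Hence

$$g_0(x'+\theta d)=\lim_{\lambda\downarrow0}g_0\big((1-\lambda)x'+\lambda(x+\tfrac\theta\lambda d)\big)\le g_0(x')+\theta\gamma .$$

For $\psi_i$, put $\delta=a_i^\top d$. The case $\delta=0$ is trivial, and by symmetry we may assume $\delta>0$. The increment $\psi_i(\tau+\theta\delta)-\psi_i(\tau)$ is nondecreasing in $\tau$. It has the same value at $\tau_0=a_i^\top x$ and at $\tau_0+(1-\theta)\delta$. So it does not exceed that value near $\tau_0$.

3\. Let the cone $K\subseteq\mathbb R^n$ have (P). Taking $y=0$ and $\theta=1/2$ shows that $2x'-x\in K$ for all $x'\in K$ near $x$. The cube $[-1,1]^n$ has the same feature, and so does $K'=K\cap[-1,1]^n$. Thus no $x'\ne x$ near $x$ is an extreme point of $K'$. By compactness, $K'$ has finitely many extreme points, and these generate $K$. The converse is part 1. □

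For a closed convex set $K$, a *$K$-program* is a program with region

$$\{x: Ax=b,\ l\le x\le r,\ T_1(x)\in K,\dots,T_N(x)\in K\},$$

where the $T_j$ are affine maps. If $K$ has (P), so does this region.

### 2.2 Subproblems and Their Gains

For $I\subseteq\{1,\dots,m\}$ and $x\in R$, let $R(I,x)$ consist of the points of $R$ that agree with $x$ outside $I$. We use the same notation for other regions. The *gain* of $I$ at $x$ is

$$G_I(x)=f(x)-\min_{y\in R(I,x)}f(y),$$

and $x$ is *$I$-optimal* if $G_I(x)=0$.

### 2.3 Witnesses and the Method They Induce

Following [11], functions $C_I:R\to[0,\infty)$, $|I|\le q$, form a *$q$-sparse witness* if the following conditions hold.

**(C1)** Every $C_I$ is continuous.

**(C2)** $C_I$ vanishes at all $I$-optimal points.

**(C3)** At every non-optimal point, some $C_I$ is positive.

Fix $\alpha,\beta\in(0,1]$. A *run* starts at some $x^0\in R$. It stops at $x^s$ if all $C_I(x^s)$ vanish. Otherwise it chooses a set $I^s$ and a point $x^{s+1}\in R(I^s,x^s)$ with

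$$C_{I^s}(x^s)\ge\alpha\max_I C_I(x^s),\qquad f(x^s)-f(x^{s+1})\ge\beta\,G_{I^s}(x^s). \tag{2}$$

The run is *exact* if $\alpha=\beta=1$, which is the case treated in [11]. It *succeeds* if it stops at an optimal point, or is infinite and has only optimal limit points.

## 3 Analysis of the Method

The proof in [11] shows that consecutive iterates approach each other. This can fail without strict convexity, so we work with the gains, which tend to zero in every run. Under (P) the gains are continuous, and this forces success. Without (P), a direction can be open at a limit point and yet blocked at all iterates. We use this to build a witness that keeps the run oscillating forever.

### 3.1 Continuity of the Subproblems

**Lemma 2.** *Let $X$ be a compact convex set with (P), and let $h$ be continuous on $X\times X$. Then $V(x)=\max_{y\in X(I,x)}h(x,y)$ is continuous on $X$.*

*Proof.* Let $x^s\to x$. Every accumulation point of maximizers $y^s\in X(I,x^s)$ lies in $X(I,x)$, so $\limsup V(x^s)\le V(x)$.

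Conversely, let $y$ attain $V(x)$ and let $0<\theta<1$. By (P), $x^s+\theta(y-x)\in X(I,x^s)$ for large $s$. Thus $\liminf V(x^s)\ge h(x,x+\theta(y-x))$. Now let $\theta\to1$. □

### 3.2 Failure in the Absence of Property (P)

**Lemma 3.** *If a closed convex set $K\subseteq\mathbb R^n$ lacks (P), then some $K$-program with linear cost has a $(2n+2)$-sparse witness with an exact run that does not succeed.*

*Proof.* There are $x,y\in K$, $\theta\in(0,1)$ and points $x_s\to x$ in $K$ with $x_s+\theta(y-x)\notin K$. Let $\tau_s\in[0,\theta)$ be maximal such that $z^s=x_s+\tau_s(y-x)\in K$. We may assume $\tau_s\to\tau\le\theta$. Put $d=(1-\tau)(y-x)$, and translate $K$ so that $\lim z^s=0$. Then

$$0,\ d,\ z^s\in K,\qquad z^s\to0,\qquad z^s+td\notin K\ \text{ for all }t>0. \tag{3}$$

Choose $e$ in the relative interior of $K$, and $\rho>0$ such that $e+z\in K$ for all $z\in\operatorname{span}K$ with $\|z\|\le\rho$. Convex combinations of $0$, $d$ and such points show that

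$$z+ad+we\in K\quad\text{if } a\in[0,\tfrac23],\ w\in[0,\tfrac13],\ z\in\operatorname{span}K,\ \|z\|\le\rho w. \tag{4}$$

Let $\omega_s$ be the least $w\ge0$ with $z^s+d/3+we\in K$. By (3) and (4), it exists for large $s$ and satisfies $0<\omega_s\le\|z^s\|/\rho$. Passing to a subsequence, we may assume $\|z^0\|\le\rho/3$ and $\|z^{s+1}\|\le\rho\,\omega_s$ for all $s$.

*The program.* The variables are $t,w\in[0,\frac13]$, $a\in[\frac13,\frac23]$ and $u,v\in[-\rho,\rho]^n$. We minimize $w-t$ subject to

$$u+td\in K,\quad u+ad+we\in K,\quad v+td\in K,\quad v+(1-a)d+we\in K .$$

By (4), $u=0$ satisfies its two constraints for all admissible $t,a,w$, and so does $v=0$. In particular, $\mathrm{opt}=-1/3$.

*The witness.* Consider the working sets $I_0=\{t,w,u,v\}$, $I_1=\{t,a,w,v\}$ and $I_2=\{t,a,w,u\}$. Define

$$C_{I_0}=\tfrac1{10}\,\mathrm{err},\qquad C_{I_1}=(a-\tfrac13)(\tfrac13-t),\qquad C_{I_2}=(\tfrac23-a)(\tfrac13-t),$$

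and let all other $C_I$ be zero. Conditions (C1) and (C3) are clear. Condition (C2) holds for $I_0$ because $G_{I_0}=\mathrm{err}$.

Now take an $I_1$-optimal point with $t<1/3$. It remains $I_1$-optimal if we set $v=0$. Since $t$ cannot be increased, convexity gives $u+t'd\notin K$ for all $t'>t$. In particular $u+ad\notin K$, so $w>0$. If $a>1/3$, the segment from $u+td$ to $u+ad+we$ contains a point $u+d/3+w'e$ with $0\le w'<w$. This contradicts $I_1$-optimality. Hence $a=1/3$, and (C2) holds for $I_1$. The case of $I_2$ is symmetric.

*The run.* Define $x^s$ by $t=0$, $w=\omega_s$ and

$$(a,u,v)=\begin{cases}(\frac13,\,z^s,\,z^{s+1})& s\text{ even},\\[2pt] (\frac23,\,z^{s+1},\,z^s)& s\text{ odd}.\end{cases}$$

These points are feasible by (4) and the definition of $\omega_s$. For even $s$ we have $C_{I_2}=1/9$, $C_{I_1}=0$ and $C_{I_0}\le1/15$. So $I_2$ is selected, and $v=z^{s+1}$ stays fixed.

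In this subproblem, (3) forces $t=0$. The segment from $v$ to $v+(1-a)d+we$ contains a point $v+d/3+w'e$ with $0\le w'\le w$, which forces $w\ge\omega_{s+1}$. Thus $x^{s+1}$ solves the subproblem. Odd $s$ is symmetric. We have obtained an exact run whose costs are all positive, whereas $\mathrm{opt}=-1/3$. □

### 3.3 The Main Theorem

**Theorem 1.**

1. *If $R$ has (P), then every run succeeds, for every continuous cost function and every $q$-sparse witness.*
2. *For a closed convex set $K$, the following are equivalent:*
   - *(a) $K$ has (P).*
   - *(b) On all $K$-programs, all runs induced by sparse witnesses succeed.*
   - *(c) On all $K$-programs with linear cost, all exact runs induced by sparse witnesses succeed.*

*Proof.* By (C3), a run can stop only at an optimal point. Let $x^\infty$ be a limit point of an infinite run. Choose a subsequence converging to $x^\infty$ on which $I^s$ equals a fixed set $I$.

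The costs $f(x^s)$ are nonincreasing and bounded, so (2) gives $G_I(x^s)\to0$ on the subsequence. By Lemma 2, $G_I$ is continuous. Hence $x^\infty$ is $I$-optimal, and $C_I(x^\infty)=0$ by (C2). By (C1) and (2), every $I'$ satisfies

$$\alpha\,C_{I'}(x^\infty)\le C_I(x^\infty)=0 .$$

Thus $x^\infty$ is optimal by (C3), which proves part 1.

Part 1 and Lemma 1 show that (a) implies (b). Clearly (b) implies (c), and (c) implies (a) by Lemma 3. □

Part 1 contains the theorem of [11]. By Lemma 1 it also covers every bounded convex quadratically constrained program, such as (1) with a bound on $t$, and it needs no constraint qualification. For conic constraints, the unrestricted theorem holds exactly when the cone is polyhedral.

The run in Lemma 3 makes particular choices among the solutions of its subproblems. The next example shows that no rule for breaking ties can restore the theorem in general.

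*Example 2.* Let $a\in[1,2]$ and $t,u_1,v_1,u_2,v_2\in[0,1]$. Minimize $f=t+v_1+v_2+(u_1-u_2)^2$ subject to the convex constraints

$$\frac{u_1^2}{v_1}+\frac{u_1^2}{a}\le t,\qquad \frac{u_2^2}{v_2}+\frac{u_2^2}{3-a}\le t,$$

where $0/0=0$ and $u^2/0=\infty$ for $u\neq0$. Then $\mathrm{opt}=0$. Let $I_1=\{t,a,u_2,v_2\}$ and $I_2=\{t,a,u_1,v_1\}$, and let $I_0$ contain all variables except $a$.

We claim that, at an $I_1$-optimal point with $t>1/2$ and $u_2<1/4$, we have $a=2$ and $0<u_2\le u_1/2$, and the second constraint is tight. Put $N=t-u_2^2/(3-a)\in(\frac7{16},1]$ and $\kappa=u_2^2/N^2<\frac13$. Optimality gives $v_2=u_2^2/N$, and we substitute this into $f$.

- The derivative in $t$ is $1-\kappa>0$. So the first constraint is tight, and $u_1>0$.
- The derivative in $u_2$ is negative at $u_2=0$ and is at least $4u_2-2u_1$. So $0<u_2\le u_1/2$, and the second constraint is tight.
- If $a$ grows while the first constraint stays tight, the cost changes at rate $-(1-\kappa)u_1^2/a^2+\kappa u_2^2/(3-a)^2\le-u_1^2/12$. So $a=2$.

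Let $\chi=(t-\frac12)_+(\frac14-u_1)_+(\frac14-u_2)_+$. By the claim and its mirror image for $I_2$, the functions

$$C_{I_0}=f,\qquad C_{I_1}=1000(2-a)\chi,\qquad C_{I_2}=1000(a-1)\chi$$

form a witness, with all other $C_I$ zero. Start at $t=a=1$, $u_1=1/8$, $v_1=1/63$, $u_2=v_2=0$, where $f<2$.

Suppose that $a=1$, the first constraint is tight, $t\ge95/96$ and $u_1,u_2\le1/8$, as is true initially. Then $\chi\ge1/256$, so an exact run selects $I_1$. The first constraint lets $t$ drop by at most $u_1^2/2$. Every solution has $u_2\le u_1$, since otherwise lowering $u_2$ would reduce the cost. So the claim applies and yields the mirrored situation with $u_2\le u_1/2$. By induction, $t$ drops by at most $\frac1{128}\sum_{s\ge0}4^{-s}=\frac1{96}$ in total. Every exact run from this point therefore fails.

## 4 Sparse Witnesses for Convex Constraints

Let $X=\{x:Ax=b,\ l\le x\le r\}$ with $A\in\mathbb R^{k\times m}$. We consider

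$$\min f(x)\quad\text{s.t.}\quad x\in X,\quad g_j(x)\le0\ \ (j=1,\dots,p), \tag{5}$$

where $f$ and the $g_j$ are convex with Lipschitz gradients on $X$. We are given a point $x^0\in X$ with all $g_j(x^0)<0$, and a positive bound $\Delta\ge\mathrm{err}(x^0)$. We rescale the constraints so that $g_j(x^0)\le-\Delta$.

For a given $q$, let $\Gamma>0$ be such that

$$h(x+t(y-x))\le h(x)+t\,\nabla h(x)^\top(y-x)+\tfrac12\Gamma t^2 \tag{6}$$

for all $h\in\{f,g_1,\dots,g_p\}$, all $t\in[0,1]$, and all $x,y\in X$ that differ in at most $q$ coordinates. Because of the rescaling, $\Gamma$ depends on the margin by which $x^0$ is feasible.

### 4.1 Working Sets of Size $k+p+1$

For $x\in R$ and $y\in X$, put

$$h_0(x,y)=-\nabla f(x)^\top(y-x),\qquad h_j(x,y)=-g_j(x)-\nabla g_j(x)^\top(y-x),$$

and define

$$C_I(x)=\max_{y\in X(I,x)}\ \min_{0\le j\le p}h_j(x,y). \tag{7}$$

Taking $y=x$ shows $C_I(x)\ge0$. We write $C(x)$ when $I=\{1,\dots,m\}$. For $p=0$, linear programming duality identifies (7) with the witness of [11].

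**Lemma 4.** *If $|I|\le q$ and $c=C_I(x)$, then $G_I(x)\ge\min\{c/2,\ c^2/(2\Gamma)\}$.*

*Proof.* Let $y$ attain (7), and put $t=\min\{1,c/\Gamma\}$ and $z=x+t(y-x)$. By (6),

$$g_j(z)\le(1-t)g_j(x)-tc+\tfrac12\Gamma t^2\le0 .$$

So $z\in R(I,x)$. Likewise $f(z)\le f(x)-tc/2$. □

**Lemma 5.** *$C(x)\ge\min\{\Delta,\ \mathrm{err}(x)/2\}$ for all $x\in R$.*

*Proof.* Let $x^*$ be optimal, $\theta=\min\{1,\mathrm{err}(x)/(2\Delta)\}$ and $y=(1-\theta)x^*+\theta x^0$. By convexity,

$$h_0(x,y)\ge f(x)-f(y)\ge\mathrm{err}(x)-\theta\Delta\ge\mathrm{err}(x)/2,$$

and $h_j(x,y)\ge-g_j(y)\ge\theta\Delta$ for $j\ge1$. □

**Lemma 6.** *Let $q=k+p+1$. Given the gradients at $x$ and a point $y$ attaining $C(x)$, a set $I$ with $|I|\le q$ and $C_I(x)\ge C(x)/m$ can be found with $O(mq^3)$ arithmetic operations.*

*Proof.* Let $d=y-x$. Stack $A$, $\nabla f(x)^\top$ and the $\nabla g_j(x)^\top$ into a matrix with $q$ rows, and let $B_i$ be $d_i$ times its $i$-th column.

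Start with $\theta=(1/m,\dots,1/m)$. While $\theta$ has more than $q$ positive entries, choose $q+1$ of them and a nontrivial dependence $\sum\xi_iB_i=0$ supported on these. Choose its sign so that $\sum\xi_i\le0$. Then $\xi$ has a negative entry, and we move $\theta$ in direction $\xi$ until an entry vanishes. After at most $m$ rounds, the support $I$ of $\theta$ has size at most $q$, and

$$\theta\ge0,\qquad\sum_i\theta_i\le1,\qquad\sum_i\theta_iB_i=\frac1m\sum_iB_i .$$

The point $y'$ with $y_i'=x_i+\theta_id_i$ therefore lies in $X(I,x)$. For every $j$,

$$h_j(x,y')=(1-\tfrac1m)\,h_j(x,x)+\tfrac1m\,h_j(x,y)\ge C(x)/m. \qquad\square$$

The point $y$ solves a linear program with box constraints and $k+p+1$ further constraints. For fixed $k+p$, such a program can be solved with $O(m)$ arithmetic operations [14]; see also [12]. Once the function values and gradients are known, the whole selection then takes linear time.

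**Theorem 2.** *Let $q=k+p+1$.*

1. *The family (7) is a $q$-sparse witness for (5).*
2. *Start at $x^0$, select working sets by Lemma 6, and either solve the subproblems or take the step in the proof of Lemma 4. For $0<\varepsilon\le\Delta$, the error is at most $\varepsilon$ after*
$$\lceil 4m\ln(\Delta/\varepsilon)\rceil+\lceil 8m^2\Gamma/\varepsilon\rceil$$
*iterations. Property (P) is not required.*
3. *There is a linear program (5) with a strictly feasible starting point from which no sequence of exactly solved subproblems of size at most $k+p$ approaches the optimum.*

*Proof.* 1. Lemma 2 applied to the polytope $X$ gives (C1). Lemma 4 gives (C2), and Lemmas 5 and 6 give (C3).

2\. Put $e_s=\mathrm{err}(x^s)\le\Delta$. By Lemmas 4–6,

$$e_s-e_{s+1}\ge\min\Big\{\frac{e_s}{4m},\ \frac{e_s^2}{8m^2\Gamma}\Big\}.$$

While the error is positive, each iteration thus multiplies it by at most $1-1/(4m)$ or raises its reciprocal by at least $1/(8m^2\Gamma)$. The error is at most $\varepsilon$ after $\lceil4m\ln(\Delta/\varepsilon)\rceil$ iterations of the first kind, and also after $\lceil8m^2\Gamma/\varepsilon\rceil$ of the second.

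3\. With variables $x_0,\dots,x_{k+p}\in[0,1]$, consider

$$\min\ -x_0+2\sum_{j=1}^p(x_0-x_j)\quad\text{s.t.}\quad x_j\le x_0\ \ (1\le j\le p),\quad x_j=x_0\ \ (j>p).$$

The cost is at least $-x_0$, and $\mathrm{opt}=-1$. A working set that omits $x_0$ or some $x_j$ with $j>p$ leaves $x_0$ unchanged. Any other working set of size at most $k+p$ omits $N\ge1$ of $x_1,\dots,x_p$. Its solution sets the remaining $x_j$ equal to $x_0$, which makes the cost $(2N-1)x_0$ plus a constant. So $x_0$ never increases. From a strictly feasible point with $x_0=1/2$, the error stays at least $1/2$. □

In particular, (1) is solved with working sets of size $p+2$, without the smoothing used in [1].

### 4.2 Working Sets of Size $k+2$

The obstruction in Theorem 2 arises because exact solutions move to points where many constraints are tight. We now avoid such points.

Let $R=\{x\in X:g(x)\le0\}$ for an arbitrary convex function $g:\mathbb R^m\to\mathbb R$, for instance $g=\max_jg_j$. The assumptions on $f$ are unchanged, and again $\mathrm{err}(x^0)\le\Delta$ and $g(x^0)\le-\Delta$. A *$q$-sparse descent sequence* is a sequence in $R$ with nonincreasing cost in which consecutive points differ in at most $q$ coordinates.

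We describe two procedures. Both start at $x^0$ and work in stages $i=1,2,\dots$, with $\eta=\Delta2^{-i}$ in stage $i$.

**Procedure A** applies the method of Section 4.1 to an inner approximation of $R$. Choose a convex function $\tilde g_\eta$ with Lipschitz gradient such that

$$g+\eta/2\le\tilde g_\eta\le g+\eta\quad\text{on }X. \tag{8}$$

One may convolve $g$ with a smooth probability density of small support and add $3\eta/4$. If $g=\max_jg_j$ with $p\ge2$ functions as in (5), we use the standard smoothing [15]

$$\tilde g_\eta=\frac\eta2+\tau\ln\sum_je^{g_j/\tau},\qquad\tau=\frac{\eta}{2\ln p}.$$

The stage runs the method of Theorem 2 with the single inequality $2\tilde g_\eta\le0$, until the corresponding $C(x)$ is at most $\eta$.

**Procedure B** splits Frank–Wolfe steps [8] into sparse pieces. Choose $D,L,M>0$ such that, for $x,y\in X$,

$$\|x-y\|_1\le D,\qquad\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1,\qquad|g(x)-g(y)|\le M\|x-y\|_1 .$$

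Let $R_\eta=\{x\in X:g(x)\le-\eta\}$. At $x\in R_\eta$, let $y$ minimize $\nabla f(x)^\top y$ over $R_\eta$, and put $d=y-x$ and $c=-\nabla f(x)^\top d$. The stage ends if $c\le\eta$.

Otherwise, note that $d$ lies in the kernel of the matrix formed by $A$ and the additional row $(\nabla f(x)+c\operatorname{sign}(d)/\|d\|_1)^\top$. This matrix has $k+1$ rows. By conformal decomposition [17], $d$ is a sum of at most $m$ kernel vectors $d^\nu$, each with at most $k+2$ nonzero entries, and these entries have the same signs as in $d$. A *sweep* adds the vectors $td^\nu$ to $x$ one at a time, where

$$t=\min\{1,\ \eta/(MD),\ \eta/(2LD^2)\}.$$

**Theorem 3.** *Both procedures generate $(k+2)$-sparse descent sequences whose error tends to zero. Let $0<\varepsilon\le\Delta$.*

1. *Suppose $g=\max_jg_j$ as above. Let $\Gamma$ satisfy (6) for $q=k+2$, and let $H$ bound $|\nabla g_j(x)^\top(y-x)|$ for the pairs $x,y$ in (6). Then the number of steps Procedure A needs to reach error $\varepsilon$ is*
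$$O\Big(m\log\frac{2\Delta}\varepsilon+\frac{m^2\Gamma}\varepsilon+\frac{m^2H^2\ln p}{\varepsilon^2}\Big).$$
2. *For every convex $g$, the number of steps Procedure B needs to reach error $\varepsilon$ is*
$$O\Big(m\log\frac{2\Delta}\varepsilon+\frac{m(LD^2+MD)}\varepsilon\Big).$$
3. *There is a linear program (5) with $p=1$ and a strictly feasible starting point from which no $(k+1)$-sparse descent sequence approaches the optimum.*

*Proof.* Let $x^*$ be optimal. The point $(1-\eta/\Delta)x^*+(\eta/\Delta)x^0$ lies in $R_\eta$, so

$$\min_{R_\eta}f\le\mathrm{opt}+\eta. \tag{9}$$

We show by induction that each stage ends with error at most $3\eta$. Each stage then starts with error at most $6\eta$, which is also true of the first stage.

*Procedure A.* By (8), the region of a stage lies between $R_\eta$ and $R$, and it is contained in the region of the next stage. Moreover $2\tilde g_\eta(x^0)\le-\Delta$. So Lemmas 4–6 apply with one inequality, with $q=k+2$, and with a finite constant $\Gamma_\eta$ in (6).

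While $C(x)>\eta$, each step gains at least $\min\{\eta/(2m),\ \eta^2/(2m^2\Gamma_\eta)\}$. The stage thus has at most $12\max\{m,\ m^2\Gamma_\eta/\eta\}$ steps. At its end, Lemma 5 bounds the error relative to the region of the stage by $2\eta$, and (9) gives $\mathrm{err}\le3\eta$.

For $g=\max_jg_j$, let $\pi$ be the probability vector proportional to $(e^{g_j(x)/\tau})_j$, and put $a_j=\nabla g_j(x)^\top(y-x)\in[-H,H]$. By (6) and Hoeffding's lemma,

$$\tilde g_\eta(x+t(y-x))-\tilde g_\eta(x)\le\tau\ln\sum_j\pi_je^{ta_j/\tau}+\frac{\Gamma t^2}2\le t\sum_j\pi_ja_j+\Big(\Gamma+\frac{H^2}\tau\Big)\frac{t^2}2 .$$

Since $\sum_j\pi_ja_j=\nabla\tilde g_\eta(x)^\top(y-x)$, we may take $\Gamma_\eta=2\Gamma+4H^2(\ln p)/\eta$.

*Procedure B.* Every point $z$ on the polygonal path of a sweep satisfies $Az=b$ and lies coordinatewise between $x$ and $x+td$. Hence $z\in X$, $\|z-x\|_1\le tD$ and $g(z)\le-\eta+MtD\le0$.

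The additional row gives $\nabla f(x)^\top d^\nu=-c\|d^\nu\|_1/\|d\|_1$. Since $LtD\le\eta/(2D)\le c/(2\|d\|_1)$, we obtain

$$\nabla f(z)^\top d^\nu\le-\frac{c\,\|d^\nu\|_1}{2\|d\|_1}.$$

So every step reduces the cost. As $\sum_\nu\|d^\nu\|_1=\|d\|_1$, the sweep gains at least $tc/2>t\eta/2$. It ends at $x+td\in R_\eta\subseteq R_{\eta/2}$. The stage therefore has at most $12/t$ sweeps, of at most $m$ steps each. At its end, convexity gives $f(x)-\min_{R_\eta}f\le c\le\eta$, and (9) gives $\mathrm{err}\le2\eta$.

The first stage with $3\eta\le\varepsilon$ has $\eta>\varepsilon/6$. Summing the step counts up to this stage proves parts 1 and 2.

For part 3, take $k+1$ variables in $[0,1]$, tied to a common value $u$ by $k$ equations, and a further variable $v\in[0,1]$. Minimize $-u-v$ subject to $u+2v\le1$, starting at $u=v=1/4$. A step on at most $k+1$ variables changes only $u$ or only $v$. Since the cost may not increase, $v$ never decreases. The cost thus stays at least $v-1\ge-3/4$, whereas $\mathrm{opt}=-1$. □

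## 5 Final Remarks and Open Problems

The equivalence in Theorem 1 concerns types of constraints. An individual program without (P) may still make every witness succeed, for example because its cost is strongly convex. A criterion in terms of the pair $(R,f)$ would be of interest.

List and Simon also asked about a policy of Schölkopf and Smola, which selects the $q$ largest terms of the duality gap [11, Section 5]. In that formulation the policy can fail for every kernel. Consider the standard SVM with upper bound $U$ at $x=0$, with $n_+$ positive and $n_->n_+$ negative labels, and let $1\le q\le n_+$. The gap is the minimum over $\lambda$ of $U\sum_i(1+\lambda\sigma_i)_+$. It is positive and is attained only at $\lambda=1$. Hence only positive examples are selected, and the equation $\sigma^\top x=0$ keeps the iterate at the non-optimal point $0$.

For $p=0$, Theorem 2 reduces to a bound of the kind proved in [12], and we claim no speed-up there. Two questions remain for $p>0$:

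- Procedure B attains the order $1/\varepsilon$ with $k+2$ variables, but it plans a whole sweep in advance and prescribes the steps. Can a method that solves its subproblems, as Procedure A does, attain this order?
- Under which assumptions do the linear rates of [13, 16, 19] extend to nonlinear constraints?
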